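# THE MINIMAX TURNOVER OF INDEX TRACKING WITH A CARDINALITY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fund that holds only $K$ constituents of a capitalization-weighted index has to trade in order to keep following it. We determine asymptotically how much. Suppose that one-period log returns relative to the index are bounded by $\sigma$, that expected relative returns are bounded by $\alpha$, and that the number of constituents is arbitrary. A long-only, possibly randomized, online strategy must keep the root mean square tracking error below $\varepsilon$ in every period of every such market. Put $\lambda=K\varepsilon^2/\sigma^2$ and $k=2\alpha/\sigma^2$. When $\sigma\to0$, $\lambda\to\infty$, $\lambda\log^2\lambda=o(K)$ and the horizon is long, the least worst-case expected turnover per period is

$$(1+o(1))\,\frac{\sigma^2}{2\log\lambda}\left(\frac{1+k}{2}\right)^{k/(k-1)}.$$

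An explicit sampling method attains this value. If the prices are known in advance, $\log\lambda$ can be replaced by a constant multiple of $\lambda$. For driftless markets with stock-specific risk, we also obtain a closed-form lower bound on turnover that is asymptotically sharp for every fixed $\lambda>1$.

## 1. Introduction

A portfolio manager may try to beat the market or be content to follow it. The second, passive, approach rests on the view that returns relative to the market are hard to predict. Its main attraction is low cost.

An index can be followed by full or by partial replication. A capitalization-weighted index of fixed composition is itself a buy-and-hold portfolio, so full replication needs no trading, but it needs every constituent. Partial replication holds at most $K$ of them. Price movements then gradually make the fund unrepresentative, and it has to trade. The number of stocks, the tracking error and the transaction costs are therefore in competition. This work determines the trade-off between them in a minimax sense.

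Beasley, Meade and Chang [3] put all three quantities into one optimization model, and [5] gave mixed-integer linear formulations. Our starting point is the paper of Li, Yang, Zhu and Li [15]. They approximate the buy-and-hold tracking error by a convex function and fit the portfolio to past prices. They observe numerically that a larger trading budget reduces the error both in and out of sample. Selecting stocks to fit a given history is NP-hard [12], and the large algorithmic literature is surveyed in [8]. To our knowledge, it does not determine which combinations of the three quantities can be guaranteed out of sample.

Several parts of this question have been studied. Maurey's sampling argument [16] gives an error of order $\sigma/\sqrt K$ when trading is free. In [14] and [4], trading is balanced against deviation from a prescribed target, in fixed dimension and with no cardinality constraint. In [7], the variance of a weighted sample is balanced, one update at a time, against the number of items replaced. A fund pays for the value of what it replaces, and it pays over many periods.

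Our main result, Theorem 1, is the formula in the abstract, in the asymptotic regime stated there. When relative returns are unpredictable, it gives $\sigma^2/(2\log\lambda)$. For arbitrary price paths with moves bounded by $\sigma$, it gives $\sigma/(2\log\lambda)$. In both cases, halving the turnover requires roughly squaring $\lambda$. Theorem 2 shows that, in the same regime, a manager who knows the prices in advance does exponentially better. A good in-sample fit can thus greatly understate the number of stocks needed out of sample. Theorem 3 treats moderate $\lambda$ in driftless markets with specific volatility $\kappa$. It identifies the limiting frontier between error and turnover $\tau$ as

$$\varepsilon=\frac{\kappa}{\sqrt K}\,\frac{\sinh h}{h},\qquad \tau=\frac{\kappa^2}{4h},\qquad h>0.$$

Our method samples each stock according to a recent high-water mark of its index weight, rounded to a very coarse grid. Its ingredients are classical: splitting and roulette [10], sample updating with least change [13], randomly shifted geometric grids [11], and the variance bound for self-normalized importance sampling [1]. The analysis uses a function of a process and its running maximum, as in [2]. The lower bounds use truncated entropies of the portfolio weights. They are related in spirit to the entropy identities of [9] and to the exponential sample size of importance sampling [6].

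Section 2 formulates the problem and states the results. Section 3 bounds the growth of the high-water marks, and Section 4 presents the method. Section 5 proves the matching lower bound, Section 6 treats the frontier, and Section 7 concludes.

## 2. Problem formulation

**2.1. Preliminary.** A *market* consists of $N$ stocks with random capitalizations $S_i(t)>0$, $t=0,\dots,T$. The numbers of shares are fixed, so we also call the $S_i$ prices. The index is $I(t)=\sum_iS_i(t)$, and its weights are $\mu_i(t)=S_i(t)/I(t)$. If $r_i(t)$ and $r_I(t)$ are the simple returns from $t$ to $t+1$, the relative return of stock $i$ is

$$\rho_i(t)=\frac{r_i(t)-r_I(t)}{1+r_I(t)}=\frac{\mu_i(t+1)}{\mu_i(t)}-1 .$$

Note that $\sum_i\mu_i(t)\rho_i(t)=0$.

The manager has a random seed that is independent of the market. We write $E_t$ for expectation given the seed and the prices up to time $t$. Put $\bar\sigma=e^\sigma-1$. For $\sigma>0$ and $0\le\alpha\le\bar\sigma$, let $\mathcal M(\sigma,\alpha)$ be the class of all markets, with any $N$, such that

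$$|\log(1+\rho_i(t))|\le\sigma,\qquad |E_t\rho_i(t)|\le\alpha\qquad\text{for all } i,t.$$

No independence or stationarity is assumed. For $\alpha=0$ the index weights are martingales. For $\alpha=\bar\sigma$ the second condition is void, and every deterministic path satisfying the first is allowed.

**2.2. Practical constraints.** A *$K$-stock portfolio* is a vector $w\ge0$ with $\sum_iw_i=1$ and at most $K$ nonzero entries. A *strategy* chooses such a portfolio $w(t)$ from the seed and the prices up to time $t$. It may depend on $N$ and on all numerical parameters. Its tracking error in period $t$, before fees, is

$$\rho_P(t)=\sum_iw_i(t)\rho_i(t)=\frac{r_P(t)-r_I(t)}{1+r_I(t)},$$

where $r_P$ is the portfolio return. The weights just before the next trade are

$$w_i^-(t+1)=w_i(t)\,\frac{1+\rho_i(t)}{1+\rho_P(t)}.$$

The expected *turnover* per period is

$$\tau=\frac1T\sum_{t=1}^{T-1}E\,\tfrac12\|w(t)-w^-(t)\|_1 .$$

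With a proportional fee $c$ on purchases and sales, a trade costs a fraction $2c(1+O(c))$ of wealth per unit of turnover. A bound on $\tau$ is thus a multiperiod form of the transaction cost constraint in [3, 15].

**2.3. Optimization problem.** A strategy is *admissible* if

$$E\rho_P(t)^2\le\varepsilon^2\quad\text{for all } t<T \text{ and all markets in }\mathcal M(\sigma,\alpha).\tag{1}$$

The minimax turnover is

$$\tau^*=\inf_{\text{admissible strategies}}\ \sup_{\mathcal M(\sigma,\alpha)}\ \tau .$$

For $k\ge0$ define

$$\theta(k)=\int_0^1\frac{dz}{2+(k-1)z},\qquad J(k)=e^{-k\theta(k)}.$$

The function $\theta$ decreases from $\log2$ to $0$, and $e^{(k-1)\theta}=(1+k)/2$. Direct integration gives

$$J=\frac{2e^{-\theta}}{1+k}=\int_0^1e^{-k|\theta+\log y|}\,dy\ \ge\ \frac1{1+k}.\tag{2}$$

With $k=2\alpha/\sigma^2$, put

$$v=v(\sigma,\alpha)=\frac{\sigma^2}{2J(k)}=\frac{\sigma^2}2\left(\frac{1+k}2\right)^{k/(k-1)}=e^{\theta(k)}\,\frac{\sigma^2+2\alpha}4,\tag{3}$$

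where the power is read as $\sqrt e$ at $k=1$. Thus $v$ is of order $\sigma^2+\alpha$. It equals $\sigma^2/2$ for $k=0$, and $v\sim\alpha/2$ as $k\to\infty$.

**Theorem 1.** *Let $\lambda=K\varepsilon^2/\sigma^2$. Along any sequence of parameters with $0\le\alpha\le\bar\sigma$ and*

$$\sigma\to0,\qquad\lambda\to\infty,\qquad\frac\varepsilon\sigma\log\lambda\to0,\qquad\frac{vT}{\log\lambda}\to\infty,\tag{4}$$

*we have*

$$\tau^*=(1+o(1))\,\frac{v(\sigma,\alpha)}{\log\lambda}.$$

The third condition in (4) is the same as $\lambda\log^2\lambda=o(K)$.

**Theorem 2.** *Assume (4). If the $K$-stock portfolios $w(t)$ may depend on the whole price path, then (1) can be met with $\tau\le(8+o(1))\,v/\lambda$ in every market of $\mathcal M(\sigma,\alpha)$.*

The last result concerns a single market, to which the strategy may be tailored. We say that a market has *specific risk* $\kappa>0$ if

$$E_t\Big(\sum_iw_i\rho_i(t)\Big)^2\ge\kappa^2\|w\|_2^2\quad\text{for all $t$ and all $K$-stock portfolios } w.\tag{5}$$

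**Theorem 3.** *Let $\lambda\ge\lambda_0>1$, and define $h>0$ by $\sinh h/h=\sqrt\lambda$.*

*(a) Let $\sigma\le1$. In any market of $\mathcal M(\sigma,0)$ with specific risk $\kappa$, every strategy with $\frac1T\sum_{t<T}E\rho_P(t)^2\le\varepsilon^2:=\lambda\kappa^2/K$ satisfies*

$$\tau\ge(1-C\sigma)\frac{\kappa^2}{4h}-C\sigma\varepsilon-\frac1T,$$

*where $C$ depends only on $\lambda_0$.*

*(b) Fix $\lambda$ and $\delta>0$. For all sufficiently small $\sigma$, all $K\ge K_0(\lambda,\delta,\sigma)$ and all $T$, there are a market and a strategy as in (a) with $\kappa\ge(1-\delta)\sigma$ and $\tau\le(1+\delta)\kappa^2/(4h)$.*

## 3. Growth of the high-water marks

Fix $A\in[2,\infty]$. The *mark* of stock $i$ is defined by $M_i(0)=\mu_i(0)$ and

$$M_i(t)=\min\big\{A\mu_i(t),\ \max\{M_i(t-1),\mu_i(t)\}\big\}.\tag{6}$$

Thus $\mu_i\le M_i\le A\mu_i$. For $A=\infty$ the mark is the running maximum. Put

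$$H(t)=\sum_iM_i(t),\qquad U(n)=\sum_{t=1}^n\sum_i\big(M_i(t)-M_i(t-1)\big)_+,$$

$$\bar v=\inf_{s\ge\sigma}\ e^{(1+2\alpha/s^2)\sigma}\,v(s,\alpha).$$

As $\sigma\to0$, we have $\bar v\le(1+o(1))v$ uniformly in $\alpha$. Indeed, if $2\alpha/\sigma^2\le\sigma^{-1/2}$, take $s=\sigma$. Otherwise choose $s$ with $2\alpha/s^2=\sigma^{-1/2}$. Then (3) gives $v(s,\alpha)=(1+o(1))\alpha/2$, while $v\ge\alpha/2$.

**Proposition 1.** *In every market of $\mathcal M(\sigma,\alpha)$ and for every $n\le T$,*

$$(1-1/A)\,EU(n)\le n\bar v+2+E\log H(n).$$

*Proof.* Fix $s\ge\sigma$. In this proof let $k=2\alpha/s^2$, $\theta=\theta(k)$ and $J=J(k)$. Note that $1/A\le e^{-\theta}$. Writing $\hat x=\max\{x,1/A\}$, define

$$\Gamma(x)=e^{-k|\theta+\log\hat x|},\qquad G(x)=\int_{e^{-\theta}}^{\hat x}\Gamma(y)\frac{dy}y,\qquad g(x)=\int_0^xG(y)\,dy .$$

Then

$$k|G|+\Gamma=1,\qquad0\le xG'(x)\le\Gamma(x),\qquad xG(x)-g(x)=\int_0^xyG'(y)\,dy.\tag{7}$$

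We follow the potential $\Psi=\sum_iM_i\,g(\mu_i/M_i)$ through one period.

First let the prices move while the marks stay fixed. Put $x=\mu_i/M_i$ and $x'=x(1+\rho_i)$. Between $x$ and $x'$ we have $\Gamma\le e^{k\sigma}\Gamma(x)$. Hence

$$
\begin{aligned}
g(x')-g(x)-x\rho_iG(x)&=\int_x^{x'}(x'-y)G'(y)\,dy\\
&\le e^{k\sigma}\Gamma(x)\,x\big[(1+\rho_i)\log(1+\rho_i)-\rho_i\big]\\
&\le e^{(k+1)\sigma}\Gamma(x)\,x\,s^2/2 .
\end{aligned}
$$

The last step holds because the bracket equals $\int_0^{\log(1+\rho_i)}ze^z\,dz$. Multiply by $M_i$ and take conditional expectations. Since $|E_t\rho_i|\le ks^2/2$ and $k|G|+\Gamma=1$, the expected increase of $\Psi$ is at most $e^{(k+1)\sigma}s^2/2$.

Next let the marks move. The derivative of $Mg(\mu/M)$ with respect to $M$ is $-\int_0^xyG'(y)\,dy$, where $x=\mu/M$. While a mark is being lowered, $x\le1/A$ and the derivative is zero. While it is being raised, $x\ge1$, and (2) gives

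$$\int_0^xyG'(y)\,dy\ge J-\int_0^{1/A}(e^\theta y)^k\,dy\ge J-\frac1{A(1+k)}\ge(1-1/A)J .$$

Summing over the periods, we obtain

$$(1-1/A)J\,EU(n)\le ne^{(k+1)\sigma}s^2/2+E[\Psi(0)-\Psi(n)].\tag{8}$$

Finally, with $x_i=\mu_i(n)/M_i(n)\le1$,

$$\Psi(0)-\Psi(n)=\sum_i\mu_i(n)\big[g(1)-g(x_i)/x_i\big].$$

By (7), $(g(x)/x)'\le1/x$, so each bracket is at most $\log(1/x_i)$. By Jensen's inequality the sum is at most $\log H(n)$. Since $k|G|\le1$, the sum multiplied by $k$ is at most $2$. As $1/J\le1+k$, the sum divided by $J$ is at most $2+\log H(n)$. Divide (8) by $J$ and take the infimum over $s$. ∎

Proposition 1 says that new highs are created at rate at most about $v$, whatever the number of stocks and their dependence.

## 4. A sampling method

**4.1. The algorithm.** The parameters are a finite $A\ge2$, a grid spacing $L>0$ and an integer review period $n\ge1$. Divide each stock into a continuum of equal slices $(i,\zeta)$, $\zeta\in[0,1)$. Let $m_t(i,\zeta)$ be the largest number of the form $e^{L(j+\zeta)}$, $j\in\mathbb Z$, not exceeding $M_i(t)$. Put

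$$p_t(i,\zeta)=\frac{L\,m_t(i,\zeta)}{A(1-e^{-L})},\qquad\Lambda=A\left(\frac{\sinh(L/2)}{L/2}\right)^2 .$$

For uniform $\zeta$, the quantity $\log(M_i(t)/m_t(i,\zeta))$ is uniform on $[0,L)$. Therefore

$$\int_0^1p_t(i,\zeta)\,d\zeta=\frac{M_i(t)}A\le\mu_i(t),\qquad\int_0^1\frac{d\zeta}{p_t(i,\zeta)}=\frac{\Lambda}{M_i(t)}\le\frac\Lambda{\mu_i(t)}.\tag{9}$$

The total mass of $p_t$ is at most one. We give the remainder to an extra point $\emptyset$.

**Algorithm (high-water-mark sampling)**

0. **Initialization.** Fill $K$ slots independently with draws from $p_0$.
1. **Marks.** In every period update the marks by (6).
2. **Review.** At $t=n,2n,\dots$, treat the slots independently. A slot at $\omega$ stays with probability $\min\{1,p_t(\omega)/p_{t-n}(\omega)\}$. Otherwise it is redrawn from the distribution proportional to $(p_t-p_{t-n})_+$.
3. **Portfolio.** Let $\hat t$ be the largest multiple of $n$ not exceeding $t$. A slot at $(i,\zeta)$ contributes $\mu_i(t)/(Kp_{\hat t}(i,\zeta))$ to $x_i(t)$, and a slot at $\emptyset$ contributes nothing. Put $X=\sum_ix_i$ and hold $w=x/X$. If $X=0$, hold stock 1.

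The fund never holds more than $K$ stocks, and it does not trade between reviews.

**4.2. Error and turnover.**

**Proposition 2.** *Put $B=(1+2\alpha+\bar\sigma^2)^n$. In every market of $\mathcal M(\sigma,\alpha)$ the algorithm satisfies $E\rho_P(t)^2\le4\bar\sigma^2B\Lambda/K$ for all $t<T$, and*

$$\tau\le\frac{Be^\sigma}L\cdot\frac{A+1}{A-1}\left(\bar v+\frac{2+\log A}T\right)+\frac1n\sqrt{\frac{B\Lambda}K}.$$

*Proof.* Given the whole price path, the slots are independent with law $p_{\hat t}$, so $x(t)$ has conditional mean $\mu(t)$. By (9), for any numbers $f_i$ determined by the path,

$$E\Big[\Big(\sum_i(x_i-\mu_i)f_i\Big)^2\,\Big|\,\text{path}\Big]\le\frac{\Lambda\max_if_i^2}K\sum_i\frac{\mu_i(t)^2}{\mu_i(\hat t)}.\tag{10}$$

The last sum has expectation at most $B$, because $E_t(1+\rho_i)^2\le1+2\alpha+\bar\sigma^2$. We also have $\|w-x\|_1=|X-1|$, even when $X=0$. Hence

$$|\rho_P|\le\Big|\sum_i(x_i-\mu_i)\rho_i\Big|+\bar\sigma|X-1|.\tag{11}$$

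Applying (10) with $f_i=\rho_i$ and with $f_i=1$ proves the error bound.

Consider a review at time $t$, and let $x^-$ and $X^-$ be the values just before it. The estimate (10) holds for $x^-$ with $\hat t=t-n$. Thus

$$E\,\tfrac12\|w-w^-\|_1\le E\,\tfrac12\big(\|x-x^-\|_1+|X-1|+|X^--1|\big)\le E\,\tfrac12\|x-x^-\|_1+\sqrt{B\Lambda/K}.$$

Let $D_i=\{\zeta:p_t(i,\zeta)\ne p_{t-n}(i,\zeta)\}$. For $\zeta\in D_i$ a grid point separates the two marks, so

$$|D_i|\le\frac1L\left|\log\frac{M_i(t)}{M_i(t-n)}\right|.$$

No slot enters or leaves a slice outside the sets $D_i$, and the contributions of such slices are unchanged. The slots inside these sets contribute $\sum_i\mu_i(t)|D_i|$ in conditional mean, both before and after the review. Moreover, $E_j\mu_i(t)\le B\mu_i(j)$ for $t-n<j\le t$. It follows that

$$E\,\tfrac12\|x-x^-\|_1\le\frac BL\sum_{j=t-n+1}^t\sum_iE\,\mu_i(j)\left|\log\frac{M_i(j)}{M_i(j-1)}\right|.$$

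If the mark rises at time $j$, then $\mu_i(j)=M_i(j)\le e^\sigma M_i(j-1)$, and the term under the expectation is at most $e^\sigma$ times the rise. If it falls, then $\mu_i(j)=M_i(j)/A$, and the term is at most $1/A$ times the fall. The total of the falls does not exceed $U(T)$, since $H(T)\ge1=H(0)$.

The sum over all reviews is therefore at most $(B/L)(e^\sigma+1/A)EU(T)$. Now apply Proposition 1 with $H(T)\le A$, and note that there are at most $T/n$ reviews. ∎

*Proof of the upper bound in Theorem 1.* Take $A=L=\log\lambda$ and $n=\lceil\delta/v\rceil$, where $\delta=((\varepsilon/\sigma)\log\lambda)^{1/2}\to0$. Since $2\alpha+\bar\sigma^2=O(v)$ and $v\to0$, we have $B\to1$. Also $\Lambda\le Ae^L/L^2=\lambda/\log\lambda$. The mean square error is thus $O(\varepsilon^2/\log\lambda)$, and the algorithm is eventually admissible.

By (4), the first term in the turnover bound is at most $(1+o(1))v/\log\lambda$. The second is $O(v\varepsilon/(\delta\sigma))=O(\delta v/\log\lambda)$. ∎

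**4.3. Tracking in sample.**

*Proof of Theorem 2.* Divide time into blocks of $n$ periods. In each block, let $M_i$ be the maximum of $\mu_i$ over the block and let $H=\sum_iM_i$. Draw $K$ stocks independently with probabilities $p_i=M_i/H$. Each draw of $i$ contributes $\mu_i(t)/(Kp_i)$ to $x_i(t)$, and the fund holds $x/\sum_ix_i$. It trades only between blocks, so $\tau\le1/n$.

Since $\sum_i\mu_i(t)^2/p_i\le H$, the argument of (10) and (11) gives $E\rho_P(t)^2\le4\bar\sigma^2EH/K$. Apply Proposition 1 with $A=\infty$ from the start of the block. This gives

$$EH\le3+n\bar v+E\log H\le3+n\bar v+\tfrac12EH .$$

Hence $E\rho_P(t)^2\le8\bar\sigma^2(3+n\bar v)/K$. The largest $n$ for which this is at most $\varepsilon^2$ is at least $(1-o(1))\lambda/(8v)$. ∎

## 5. Lower bounds from artificial indexes

**5.1. Artificial indexes.** A *model stock* has a state $d(t)$ and a price $S(t)$, with $S(0)=1$. Given the past, the joint law of the next state $d'$ and the next return $\rho$ depends only on the current state $d$. We require that there are finitely many trajectories up to time $T$, with rational probabilities, and that

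$$ES(t)=1,\qquad|\log(1+\rho)|\le\sigma,\qquad|\beta(d)|\le\alpha,\quad\text{where }\beta(d)=E[\rho\mid d].$$

Choose $N$ so that $N$ times the probability of each trajectory is an even integer. Give each trajectory to exactly that many stocks, and label the stocks uniformly at random. The index is then constant, and for any function $\chi$ of the state,

$$\sum_i\mu_i(t)\chi(d_i(t))=E[S(t)\chi(d(t))].$$

In this section $E_t$ also conditions on the states up to time $t$. Within each group of stocks with the same history, the continuations are arranged uniformly at random, independently for different groups. So every stock has the prescribed transition law, and the market belongs to $\mathcal M(\sigma,\alpha)$.

The next moves of any $K$ stocks are draws without replacement from groups whose sizes are proportional to $N$. They are therefore conditionally independent up to a uniform error $o_N(1)$ in total variation. Here $o_N(1)$ tends to zero as $N\to\infty$ with all other parameters fixed.

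**Lemma 1.** *Put $\eta=\varepsilon/(1-e^{-\sigma})$. On an artificial index, every admissible strategy satisfies, for all $t<T$ and all $\chi$,*

$$E\|w(t)\|_2^2\le\eta^2+o_N(1),\qquad E\Big|\sum_i(w_i(t)-\mu_i(t))\chi(d_i(t))\Big|\le2\eta\max|\chi| .$$

*Proof.* Follow the artificial index up to time $t$, make one test move, and keep prices constant afterwards. This does not affect $w(t)$.

For the first inequality, give the return $1-e^{-\sigma}$ to a random half of each group, and the opposite return to the other half. For the second, assume $\chi\not\equiv0$, put $\bar\chi=\sum_i\mu_i\chi(d_i)$, and take

$$\rho_i=\pm(1-e^{-\sigma})\,\frac{\chi(d_i)-\bar\chi}{2\max|\chi|}$$

with one fair random sign for all stocks. Both moves preserve the index and have conditional mean zero, and both modified markets belong to $\mathcal M(\sigma,\alpha)$. The inequalities follow from (1) applied to these markets. ∎

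**5.2. An entropy bound.** Suppose that a function $\psi$ from the states to $[0,1]$ satisfies $E[(1+\rho)\psi(d')\mid d]=\psi(d)$. Put

$$Z=(1+\rho)\frac{\psi(d')}{\psi(d)},\qquad f(d)=\psi(d)\,E[Z\log Z\mid d],$$

with $Z=1$ when $\psi(d)=0$. Then $E[Z\mid d]=1$.

**Proposition 3.** *Assume (4). Suppose that $E[(Z-1)^2\mid d]\le Cv$ for a fixed $C$, and that $E[S(t)f(d(t))]\ge F$ for all $t<T$. Then $\tau^*\ge(F-o(v))/\log\lambda$.*

*Proof.* Fix an admissible strategy. Put

$$a=\frac1{K\log\lambda},\qquad b=\eta^2\log\lambda,\qquad L=\log\frac ba\sim\log\lambda .$$

Define $\phi$ by $\phi(0)=\phi'(0)=0$, with $\phi''(y)=1/y$ on $[a,b]$ and $\phi''=0$ elsewhere. Then $0\le\phi'\le L$. The potential

$$\Phi=\sum_i\phi(w_i\psi(d_i))$$

lies in $[0,L]$, and a trade lowers it by at most $L$ times its turnover. We show that each market move raises it by at least $F-o(v)$ in expectation.

Put $x_i=w_i\psi(d_i)$ and $y_i=x_iZ_i$. By convexity and the inequality $1/(1+\rho_P)\ge1-\rho_P$, the potential after the move is

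$$\sum_i\phi\Big(\frac{y_i}{1+\rho_P}\Big)\ge\sum_i\phi(y_i)-\rho_P\sum_iy_i\phi'(y_i).\tag{12}$$

We start with the first sum on the right. For $x>0$ and $z\ge0$,

$$\phi(xz)-\phi(x)-x(z-1)\phi'(x)=\int_x^{xz}(xz-y)\phi''(y)\,dy .$$

With $1/y$ in place of $\phi''(y)$, the integral would be $x(z\log z-z+1)$, which is at most $x(z-1)^2$. We bound the parts lost by truncation.

- The range $y>b$ contributes at most $x^2(z-1)^2/(2b)$.
- If $x\le2a$, the range $y<a$ contributes at most $2a(z-1)^2$.
- If $x>2a$, that range contributes only when $z<1/2$, and then at most $a\le4a(z-1)^2$.

Summing over the at most $K$ stocks with $x_i>0$ gives

$$E_t\sum_i\phi(y_i)-\Phi\ge\sum_iw_if(d_i)-Cv\Big(4Ka+\frac{\|w\|_2^2}{2b}\Big).$$

Since $0\le f\le Cv$ and $\eta\to0$, Lemma 1 shows that the right side has expectation at least $F-o(v)-o_N(1)$.

For the last term of (12), approximate independence gives

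$$E_t\Big[\rho_P\sum_iy_i\phi'(y_i)\Big]=\Big(\sum_iw_i\beta(d_i)\Big)E_t\sum_iy_i\phi'(y_i)+\sum_iw_i\operatorname{Cov}_t\big(\rho_i,y_i\phi'(y_i)\big)+o_N(1).$$

Here $0\le E_t\sum_iy_i\phi'(y_i)\le L$. As the index is constant, $\sum_i\mu_i\beta(d_i)=0$, so Lemma 1 gives $E|\sum_iw_i\beta(d_i)|\le2\eta\alpha$. The function $y\phi'(y)$ is $(L+1)$-Lipschitz, so the sum of covariances is at most $(L+1)\bar\sigma\sqrt{Cv}\,\|w\|_2^2$. The whole expression thus has expectation at most $O(L\eta v)+o_N(1)$. By (4), $L\eta\to0$.

Take $N$ so large that the terms $o_N(1)$ are $o(v)$. Summing over the periods gives $T(F-o(v))-LT\tau\le L$. The claim follows because $L/T=o(v)$ and $F\le Cv$. ∎

**5.3. Two extremal indexes.**

*Proof of the lower bound in Theorem 1.* By passing to subsequences, we may assume that $2\alpha/\sigma^2\to k_0\in[0,\infty]$.

**Case 1: $k_0=\infty$.** Choose a rational $\alpha'\sim\alpha$ with $\alpha'\le\min\{\alpha,1-e^{-\sigma}\}$. The model stock starts as *rising* or *falling* with equal probabilities. A rising stock has return $\alpha'$, after which it turns to falling with probability $\alpha'/(1+\alpha')$. A falling stock has return $-\alpha'$ forever. By induction, each state contributes exactly $1/2$ to $ES(t)$.

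Let $\psi$ be the indicator of the rising state. In that state $Z\in\{0,1+\alpha'\}$, $E(Z-1)^2=\alpha'$ and $E[Z\log Z]=\log(1+\alpha')$. Proposition 3 applies with $F=\frac12\log(1+\alpha')\sim v$.

**Case 2: $k_0<\infty$.** Fix a rational $k\in[0,k_0)$, or $k=0$ if $k_0=0$. Choose a rational $u\in(1,e^\sigma]$ with $\log u\sim\sigma$. Put $r_\pm=(1\pm k(u-1))/u$, and define

$$y(-1)=\frac u{u-1},\qquad y(d)=\max\Big\{\frac{y(d-1)-1}{r_+},\ \frac1{1-r_-}\Big\}\quad(d\ge0).$$

Solving the recursion gives

$$\frac{y(d)}{y(-1)}=\max\Big\{1-k\,\frac{u-1}u\sum_{j=1}^{d+1}r_+^{-j},\ \frac1{1+k}\Big\}.\tag{13}$$

So $y$ is nonincreasing, of order $1/\sigma$, and constant from some $d_0$ on.

The states are $d=0,1,2,\dots$. Put $W(d)=y(d)+y(d-1)-1$. From state $d$ there are two moves:

- With probability $(y(d-1)-1)/W(d)$, the price is multiplied by $u$ and the state becomes $\max\{d-1,0\}$.
- With probability $y(d)/W(d)$, the price is divided by $u$ and the state becomes $d+1$.

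The odds $r=(y(d-1)-1)/y(d)$ of an up move lie in $[r_-,r_+]$. Hence, for small $\sigma$,

$$|\beta(d)|=\frac{(u-1)|r-1/u|}{1+r}\le(1+o(1))\frac{k\sigma^2}2\le\alpha .$$

Start from the distribution $\pi(d)=Fu^{-d}W(d)$, where $F$ is the normalizing constant. We claim that $E[S(t)\mathbf 1_{\{d(t)=d\}}]=\pi(d)$ for all $t$. Indeed, the up move from $d+1$ brings the value $Fu^{-d}(y(d)-1)$ to state $d$. For $d\ge1$, the down move from $d-1$ brings $Fu^{-d}y(d-1)$. For $d=0$, the up move from $0$ brings $Fu(y(-1)-1)=Fy(-1)$. In both cases the total is $\pi(d)$. In particular, $ES(t)=1$.

Define $\psi(0)=1$ and $\psi(d+1)=u(1-1/y(d))\,\psi(d)$. This function is nonincreasing because $y(d)\le y(-1)$. In state $d$ we have

$$Z=\frac{y(d-1)}{y(d-1)-1}\ \text{ on an up move},\qquad Z=\frac{y(d)-1}{y(d)}\ \text{ on a down move}.$$

Thus $E[Z\mid d]=1$ and $(Z-1)^2=O(\sigma^2)=O(v)$. In the absolutely convergent sum $\sum_d\pi(d)f(d)$, the down move from $d$ contributes

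$$Fu^{-d}\psi(d)\,(y(d)-1)\log(1-1/y(d)),$$

and the up move from $d+1$ contributes the opposite amount. Only the up move from $0$ remains, so

$$E[S(t)f(d(t))]=\sum_d\pi(d)f(d)=F\,\frac{u\log u}{u-1}\ge F .$$

To obtain finitely many trajectories, replace $d(0)$ by $\min\{d(0),d_0+T+1\}$. This does not change the law of the price, and it can only increase $f(d(t))$. All probabilities are rational, since $\pi$ has a geometric tail. Hence Proposition 3 applies.

It remains to evaluate $F$. By (13), as $\sigma\to0$ the ratio $y(\lfloor z/\sigma\rfloor)/y(-1)$ converges boundedly to

$$Y(z)=\max\Big\{1-k\int_0^ze^{(1-k)s}\,ds,\ \frac1{1+k}\Big\}.$$

The two branches meet at $z=\theta(k)$. Integration by parts gives

$$\int_0^\infty e^{-z}Y(z)\,dz=1-k\int_0^{\theta(k)}e^{-kz}\,dz=J(k).$$

By dominated convergence, $1/F=\sum_du^{-d}W(d)\sim2J(k)/\sigma^2$. Therefore

$$\liminf\frac{\tau^*\log\lambda}v\ge\frac{J(k_0)}{J(k)} .$$

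Letting $k$ tend to $k_0$ finishes the proof of Theorem 1. ∎

The extremal market in Case 2 exhibits momentum. The state measures the distance from a past high. Stocks within a factor of about $e^{\theta}\le2$ of that high drift upwards, and the others drift downwards.

## 6. The frontier in driftless markets

For moderate $\lambda$, the truncated entropy has to be replaced by a potential fitted to the optimal no-trade band.

*Proof of Theorem 3(a).* Constants in this proof depend only on $\lambda_0$. Put

$$a=\frac{\sqrt\lambda\,e^{-h}}K,\qquad b=\frac{\sqrt\lambda\,e^h}K,\qquad q(y)=\big((y-a)(b-y)\big)_+ .$$

Define $\phi$ by $\phi(0)=\phi'(0)=0$ and

$$\phi''(y)=\Big(\big(1-ae^{-2\sigma}/y\big)\big(be^{2\sigma}/y-1\big)\Big)_+ .$$

With $R(h)=h\cosh h-\sinh h$, integration gives

$$0\le\phi'\le\Theta:=\frac{4\sqrt\lambda}K\,R(h+2\sigma).$$

Since $h$ is bounded away from zero, $b=O(\Theta)$ and $R(h)/R(h+2\sigma)\ge1-O(\sigma)$. The potential $\Phi=\sum_i\phi(w_i)$ lies in $[0,\Theta]$, and a trade lowers it by at most $\Theta$ times its turnover.

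A market move multiplies $w_i$ by $1+z_i=(1+\rho_i)/(1+\rho_P)\in[e^{-2\sigma},e^{2\sigma}]$. For $w_i>0$, we have $\phi''\ge q(w_i)/w_i^2$ between $w_i$ and $w_i(1+z_i)$. Thus

$$\phi(w_i(1+z_i))\ge\phi(w_i)+\phi'(w_i)w_iz_i+\tfrac12q(w_i)z_i^2 .$$

Put $\varepsilon_t^2=E_t\rho_P(t)^2$. We have $z_i=\rho_i-(1+z_i)\rho_P$ and $E_t\rho_i=E_t\rho_P=0$. Also $E_t\rho_i^2\ge\kappa^2$ by (5). It follows that

$$|E_tz_i|=|E_t[z_i\rho_P]|=O(\sigma\varepsilon_t),\qquad E_tz_i^2\ge\kappa^2-O(\sigma\varepsilon_t).$$

Summing over the support of $w$, we also have

$$a+b-Kab-\|w\|_2^2\le\sum_iq(w_i)\le b .$$

By (5), $\kappa^2\|w\|_2^2\le\varepsilon_t^2$. The conditional expected increase of $\Phi$ is therefore at least

$$\tfrac12\kappa^2(a+b-Kab)-\tfrac12\varepsilon_t^2-O(\Theta\sigma\varepsilon_t).$$

Take expectations and average over $t$. The result is at least

$$\frac{\kappa^2\sqrt\lambda}K\big(\cosh h-\sqrt\lambda\big)-O(\Theta\sigma\varepsilon)=\frac{\kappa^2\sqrt\lambda}K\cdot\frac{R(h)}h-O(\Theta\sigma\varepsilon).$$

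On the other hand, the average increase is at most $\Theta(\tau+1/T)$. Dividing by $\Theta$ proves (a). ∎

*Proof of Theorem 3(b).* Choose a rational $u\in(1,e^\sigma]$ with $s=\log u\sim\sigma$. Let the model stock be multiplied by $u$ with probability $1/(1+u)$, and divided by $u$ otherwise. Its artificial index belongs to $\mathcal M(\sigma,0)$ and satisfies (5) with $\kappa^2=(u-1)^2/u-o_N(1)$.

Put $m=\lfloor2h/s\rfloor$. The fund holds stocks $1,\dots,K$ with weights proportional to $z_i(t)\in\{1,u,\dots,u^{m-1}\}$. The $z_i(0)$ are independent, with $P(z_i(0)=u^j)$ proportional to $u^{-j}$. The value $z_i(t+1)$ is the point of $[1,u^{m-1}]$ nearest to $z_i(t)(1+\rho_i(t))$.

As $N\to\infty$ with $K$ and $T$ fixed, these processes become independent Markov chains. They are stationary by detailed balance. With $Q=\sum_{j=0}^{m-1}u^{-j}$, we have $Ez=m/Q$ and

$$\frac{Ez^2}{(Ez)^2}=\left(\frac{\sinh(ms/2)}{m\sinh(s/2)}\right)^2<\left(\frac{\sinh h}h\right)^2=\lambda .$$

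The expected amounts cut off at the top and added at the bottom both equal $(u-1)/((u+1)Q)$ per stock and period. By the law of large numbers and bounded convergence, the independent chains satisfy, as $K\to\infty$,

$$K\,E\|w\|_2^2\to\frac{Ez^2}{(Ez)^2},\qquad E\,\tfrac12\|w-w^-\|_1\to\frac{u-1}{(u+1)m}.$$

By stationarity these expectations do not depend on $t$. For independent moves, $E\rho_P^2=u^{-1}(u-1)^2E\|w\|_2^2$. The limiting turnover is $(1+o(1))\sigma^2/(4h)$ as $\sigma\to0$. Choosing first $\sigma$, then $K$, and finally $N$ proves (b). ∎

Since $2h\sim\log\lambda$ as $\lambda\to\infty$, part (a) applied to this binomial index strengthens Theorem 1 when $\alpha=0$. The lower bound then holds even if the manager knows the law of the market and only the time-averaged mean square error is constrained.

## 7. Conclusions

In the regime (4), the minimax turnover of a $K$-stock index fund is asymptotically $v/\log\lambda$. It is attained by sampling from coarsely rounded high-water marks, without estimating any covariances. With hindsight, turnover of order $v/\lambda$ suffices. For driftless markets with specific risk, the limiting frontier is described by $\sinh h/h$.

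The upper bounds hold for every number of stocks, whereas the extremal indexes have far more than $K$ constituents. The model assumes a fixed index composition and no minimum position size. For $\alpha>0$, our lower bound uses the period-by-period guarantee (1), and we have not proved it for the time-averaged error.

## REFERENCES

[1] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart, Importance sampling: Intrinsic dimension and computational cost, *Statistical Science*, 32 (2017), 405–431.

[2] J. Azéma and M. Yor, Une solution simple au problème de Skorokhod, in *Séminaire de Probabilités XIII*, Lecture Notes in Math., 721, Springer, 1979, 90–115.

[3] J. E. Beasley, N. Meade and T.-J. Chang, An evolutionary heuristic for the index tracking problem, *European Journal of Operational Research*, 148 (2003), 621–643.

[4] J. Cai, M. Rosenbaum and P. Tankov, Asymptotic lower bounds for optimal tracking: A linear programming approach, arXiv:1510.04295.

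[5] N. A. Canakgoz and J. E. Beasley, Mixed-integer programming approaches for index tracking and enhanced indexation, *European Journal of Operational Research*, 196 (2009), 384–399.

[6] S. Chatterjee and P. Diaconis, The sample size required in importance sampling, *Annals of Applied Probability*, 28 (2018), 1099–1135.

[7] E. Cohen, G. Cormode, N. Duffield and C. Lund, On the tradeoff between stability and fit, arXiv:1302.2137.

[8] V. Dhingra, A. Sharma and A. Goel, A comprehensive review and analysis of different modeling approaches for financial index tracking problem, arXiv:2601.03927.

[9] E. R. Fernholz, *Stochastic Portfolio Theory*, Springer, New York, 2002.

[10] H. Kahn and T. E. Harris, Estimation of particle transmission by random sampling, *National Bureau of Standards Applied Mathematics Series*, 12 (1951), 27–30.

[11] M.-Y. Kao, J. H. Reif and S. R. Tate, Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem, *Information and Computation*, 131 (1996), 63–79.

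[12] M.-Y. Kao and S. R. Tate, Designing proxies for stock market indices is computationally hard, arXiv:cs/0011016.

[13] N. Keyfitz, Sampling with probabilities proportional to size: Adjustment for changes in the probabilities, *Journal of the American Statistical Association*, 46 (1951), 105–109.

[14] H. E. Leland, Optimal asset rebalancing in the presence of transactions costs, working paper, University of California, Berkeley, 1996.

[15] Y. Li, X. Yang, S. Zhu and D.-H. Li, A hybrid approach for index tracking with practical constraints, *Journal of Industrial and Management Optimization*, 10 (2014), 905–927.

[16] G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981, exposé 5.
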